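# Reinforcement Learning in Birth and Death Processes without a Known Stabilizing Policy: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted reinforcement learning in a controlled queue whose birth and death probabilities are arbitrary unknown functions of the state and the action. There are $A$ actions and $S\le\infty$ states, and the holding cost is linear. The only stability assumption is that some unknown policy removes one job in mean time at most $\tau$. Other policies may be transient. We prove that the minimax regret at large horizons $T$ is $\Theta(\tau^{5/2}\sqrt{AT})$, with no logarithmic factor and no dependence on $S$ or on the diameter. Up to polynomial factors in $A\tau$, this regime starts at time $\min\{S,e^{\tau\log^2A}\}^{\Theta(1)}$. Thus the size of the state space matters until it reaches an explicit threshold, and not beyond. The birth and death structure is essential. With two queues the regret can be of order $T^2$. With a known stabilizing policy and more than one state per queue length, it is $T^{1-\Theta(1/\tau)}$.

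## 1 Introduction

The regret of learning a finite Markov decision process (MDP) is now well understood. With $S$ states, $A$ actions, diameter $D$ and bounded rewards, it is $\Omega(\sqrt{DSAT})$ in the worst case [11]. Recent algorithms match this rate up to logarithms, with the span of the optimal bias in place of $D$ [8, 17]. These results say little about queues, where $S$ is large or infinite, costs are unbounded, and $D$ is typically exponential in $S$.

Anselmi, Gaujal and Rebuffi [2] asked whether $S$ and $D$ affect the regret in a queue at all. For a speed scaling model with impatient jobs, they obtained a bound whose leading term contains neither. Their second term is superexponential in $S$, and their proof relies on one stable chain dominating the queue under every policy.

**Learning in Queues That Can Be Unstable.** In many control problems, wrong decisions make the queue diverge. Existing analyses avoid this difficulty in one of three ways.

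1. *All relevant policies are stable* [1, 2].
2. *A stabilizing policy or a simulator is given* [13, 14, 15].
3. *The unknown rates are shared between states*, so that what is learned in one state applies to the others [9, 16].

Without such help, a mistake pushes the learner to a new state, where it knows nothing and is likely to err again. Ayesta, Foss, Jonckheere and Puricelli [5] showed that local learning rules, Q-learning among them, can indeed be unstable on infinite state spaces. This leads to the question: *can a queue be learned from scratch with a regret that is bounded independently of its state space, and at what price?*

**Our Contribution.** We answer this question for birth and death processes with arbitrary state-dependent transition probabilities. The diameter is replaced by the *drain time* $\tau$, a bound on the mean time that some unknown policy needs to go down one level.

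Theorem 4.1 gives an algorithm whose regret, at every horizon, is at most
$$C\tau^{5/2}\sqrt{AT}+\big(A\tau\min\{S,S_*\}\big)^{C},\qquad S_*:=e^{\tau\log^2A}.$$
It also shows that the first term is optimal up to a universal constant, and that a power of $\min\{S,S_*\}$ is unavoidable in the second. A version that is told only the action set has regret arbitrarily close to order $\sqrt T$ (Corollary 4.2). To our knowledge, these are the first regret bounds for an infinite queue that use none of the three assumptions above. Theorem 4.3 shows that they do not extend to networks.

The intuition is as follows. On a line, the queue must come back through the states that it visited on its way up, so nothing learned there is wasted. Exploration keeps sending the queue to new states, but about $\tau\log A$ consecutive correct guesses form a barrier that stops it. Each guess succeeds with probability $1/A$. Hence the first barrier appears after roughly $A^{\tau\log A}=S_*$ states.

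## 2 Reinforcement Learning Framework

We consider a discrete-time MDP $M$ with a countable state space, $A\ge2$ actions and nonnegative costs with means $c(s,a)$. The learner starts at $s_0=0$ and observes a single trajectory, without resets. Each pair $(s,a)$ carries its own i.i.d. sequence of outcomes (cost and next state), and the $n$-th play of the pair reveals the $n$-th outcome.

The optimal average cost is
$$\rho^*:=\inf_\pi\liminf_{n\to\infty}\frac1n\,\mathbb E^\pi\sum_{t<n}c(s_t,a_t),$$
where $\pi$ ranges over all history-dependent policies.

**Definition 2.1 (Regret).** The expected regret of an algorithm $\mathbb L$ at time $T\ge2$ is
$$\mathrm{Reg}(M,\mathbb L,T):=\mathbb E\sum_{t<T}c(s_t,a_t)-T\rho^*.$$
The minimax regret of a class of MDPs is $\inf_{\mathbb L}\sup_M\mathrm{Reg}(M,\mathbb L,T)$.

Throughout, $C$ and $\kappa$ denote large and small positive universal constants, which may change from line to line. Logarithms are natural, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable.

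## 3 Controlled Birth and Death Processes with Bounded Drain Time

The states are the integers $0\le s<S$, where $2\le S\le\infty$. Under action $a$, the state moves to $s+1$ with probability $p(s,a)$, moves to $s-1$ with probability $q(s,a)$, and otherwise stays. We have $q(0,a)=0$, and $p(S-1,a)=0$ if $S$ is finite. A step costs $s$ plus a random control cost with mean $w(s,a)$, so that $c(s,a)=s+w(s,a)$. The functions $p,q,w$ are unknown.

**Definition 3.1.** For an integer $\tau\ge4$, the class $\mathcal M=\mathcal M(S,A,\tau)$ consists of the MDPs above that satisfy two conditions.

- **(H1)** Control costs lie in $[0,\tau]$, and each state has a *free* action, meaning one with $w(s,a)=0$.
- **(H2)** Under some deterministic stationary policy $\pi^\circ$, the mean time $\tau_s$ to go from $s$ to $s-1$ is at most $\tau$, for all $s\ge1$.

Neither $\pi^\circ$ nor the free actions are known to the learner. Typical free actions are idling in speed scaling and accepting a job in admission control. Condition (H2) holds, for instance, if every nonempty state has an action with drift at most $-1/\tau$. We assume no monotonicity, irreducibility or parametric form.

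When $S$ is finite, we append unreachable states with $p=0$, $q=1$ and $w=0$. All quantities are then defined on $\mathbb N$, and the algorithm need not know $S$.

### 3.1 Properties of $\mathcal M$

For $u:\mathbb N\to\mathbb R$, put
$$\mathcal Bu(s,a):=c(s,a)+p(s,a)u(s+1)-q(s,a)u(s).$$
This is the cost plus the one-step drift of $h(s):=\sum_{j=1}^su(j)$. Thus $u$ stands for the local variation of a bias function.

**Lemma 3.2.** For $s\ge1$, and with $p,q$ evaluated at $(s,\pi^\circ(s))$,
$$q\tau_s=1+p\tau_{s+1}.\tag{1}$$
For $b\ge0$, let $u^b(s):=(s+b)\tau_s$, with $u^b(0):=0$. Then $\mathcal Bu^b(s,\pi^\circ(s))\le2\tau-b$ for $s\ge1$, and $\mathcal Bu^0(0,a)\le2\tau$ for all $a$. In particular, $\rho^*\le2\tau$.

*Proof.* Conditioning on the first step gives (1). By (1),
$$\mathcal Bu^b(s,\pi^\circ(s))=c-(s+b)+p\tau_{s+1}\le2\tau-b.$$
At state $0$ we have $w+p\tau_1\le2\tau$. Summing the inequalities for $b=0$ along a trajectory of $\pi^\circ$ bounds $\rho^*$. ∎

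### 3.2 A Learning Algorithm for $\mathcal M$

The inputs are $A$, $\tau$ and $T$. Let $L:=\lceil8\tau\log T\rceil$. The routine CORE acts in states $0,\dots,L$. Whenever the state reaches $L+1$, a fresh copy of the routine DRAIN acts until the state is $L$ again.

**CORE.** Put
$$\nu:=\frac T{A\tau},\qquad\Lambda_s:=\tau(s+4\tau),\qquad\beta_0:=3,\qquad\beta_n:=3\sqrt{\frac{\log(2+\nu/n)}n}.$$
Let $\mathcal U$ be the set of $u$ with $0\le u(s)\le\tau(s+3\tau)$ for $1\le s\le L$, and $u(s)=0$ elsewhere.

For each pair $(s,a)$, let $n=n(s,a)$ be the largest element of $\{0,1,2,4,8,\dots\}$ not exceeding its number of plays so far. Let $\hat w,\hat p,\hat q$ be the empirical means of its first $n$ outcomes, or zero if $n=0$. A new episode starts whenever some $n(s,a)$ changes. In episode $k$, define
$$\tilde{\mathcal B}_ku(s,a):=s+\hat w+\hat p\,u(s+1)-\hat q\,u(s)-\Lambda_s\beta_n,$$
$$\rho_k:=\min_{u\in\mathcal U}\ \max_{s\le L}\ \min_a\ \tilde{\mathcal B}_ku(s,a).\tag{2}$$
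Let $u_k$ be a minimizer. In state $s$, play an action minimizing $\tilde{\mathcal B}_ku_k(s,\cdot)$.

**DRAIN.** Call state $L+j$ *site* $j$. Divide the sites $j\ge1$ into consecutive blocks. Each block consists of $12\tau^2$ *ordinary* sites followed by $\ell:=\lceil\tau\log A\rceil+\tau$ *guessing* sites.

- An ordinary site records, for each action $a$, its number of plays $n_a$, of up moves $n_a^+$ and of down moves $n_a^-$ at that site. It plays the first action that minimizes the index
$$\frac{n_a^++n_a/\tau-16\tau}{n_a^-+16\tau}.\tag{3}$$
- A guessing site draws one action uniformly and plays it during its first $600A\tau^3$ visits. It then behaves as an ordinary site, starting with empty records.

Learning below a threshold follows [13], where a known policy acts above the threshold. Optimism over a constrained set of bias functions follows [6, 10], and the form of $\beta_n$ comes from [4]. Problem (2) can be solved by bisection, each test being a backward recursion of cost $O(LA)$ (see the proof of Lemma A.1).

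## 4 Minimax Regret on $\mathcal M$

### 4.1 Main Result

**Theorem 4.1.** Let $S_*:=\exp(\tau\log^2A)$.

**(a)** For every $M\in\mathcal M(S,A,\tau)$ and every $T\ge2$, the algorithm of Section 3.2 satisfies
$$\mathrm{Reg}(M,\mathbb L,T)\le C\tau^{5/2}\sqrt{AT}+\big(A\tau\min\{S,S_*\}\big)^C.$$
If $\pi^\circ$ is known and is used in place of DRAIN, the second term becomes $(A\tau)^C$.

**(b)** If $4\tau\le S\le\infty$ and $T\ge CA\tau^3$, then for every algorithm $\mathbb L$,
$$\sup_{M\in\mathcal M(S,A,\tau)}\mathrm{Reg}(M,\mathbb L,T)\ge\kappa\,\tau^{5/2}\sqrt{AT}+\kappa\min\{S,\ S_*^{\kappa},\ T/\tau\}.$$

The diameter therefore plays no role at any horizon. The number of states enters only through the transient term, and it stops mattering at $S_*^{\Theta(1)}$. For an infinite buffer, the price of not knowing a stabilizing policy is finite. It is exponential in $\tau$ and quasi-polynomial in $A$.

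The inputs $\tau$ and $T$ can be removed at an arbitrarily small cost in the rate.

**Corollary 4.2.** Let $\omega\ge1$ be nondecreasing with $\omega(T)\to\infty$. There is one algorithm, given only $A$, whose regret on $\mathcal M(S,A,\tau)$ is $O(\omega(T)\sqrt T)$ for all $S$ and $\tau$. The implied constant depends only on $A$, $\tau$ and $\omega$.

We next show what happens beyond birth and death processes. Consider MDPs whose states $x$ have a level $|x|\in\mathbb N$. The level changes by at most one per step and is also the cost. We say that the MDP has *dimension* $d$ if at most $(k+1)^d$ states have level at most $k$, for every $k$. An example is $\mathbb N^d$ with the total queue length as level. Let $\mathcal N(d,A,\tau)$ be the class of such MDPs in which:

- **(N1)** the learner is given a policy that reaches $0$ from any $x$ at mean cost at most $\tau(|x|+\tau)^2$;
- **(N2)** the equation $\rho^*+h(x)=|x|+\min_a\sum_yP(y|x,a)h(y)$ has a solution with $0\le h(x)\le\tau(|x|+\tau)^2$.

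**Theorem 4.3.** **(a)** There is a family of MDPs on $\mathbb N^2$, with three actions and nearest-neighbor moves, whose minimax regret is $\Omega(T^2)$. In each of them, some policy lowers the level by one in mean time at most $5$ from every nonempty state.

**(b)** The minimax regret of $\mathcal N(d,A,\tau)$ is $O\big(T^{1-1/(32(d+2)\tau)}\big)$. For $d\ge2$, $A\ge3$ and $\tau\ge8$, it is $\Omega(T^{1-4/\tau})$. The lower bound holds with three states per level and a given policy of drift $-1/\tau$ in every nonempty state. The implied constants depend on $d$, $A$ and $\tau$.

### 4.2 Comparison with Other Bounds

First, consider the bounds for general finite MDPs [8, 17]. They grow with $S$ and with the span of the optimal bias, which can be of order $\tau S^2$ in $\mathcal M$. They are void when $S=\infty$.

The bounds of [2, 3] concern particular queueing models, and the diameter remains in their second-order terms. The bound of [16] removes the diameter for parametric admission control. The model of [2] belongs to $\mathcal M$ after rescaling, if its mean holding cost is known. Because of uniformization, its $\tau$ is of order $S$. On that model, Theorem 4.1 replaces a term of size $S^{\Omega(S)}$ by a polynomial in $S$, but it does not recover the leading constant of [2].

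Now consider infinite state spaces. Adler and Subramanian [1] bound the Bayesian regret in a parametric family where the optimal policy of each model stabilizes every other model. Lu and Chen [14] obtain minimax sample complexities, using a simulator, a known Lyapunov function and a known stabilizing policy. Theorem 4.1 is frequentist and uses one trajectory and none of this information. When service rates do not depend on the queue length, the transient cost of learning is polynomial in the inverse slack [9]. Theorem 4.1(b) shows that state dependence makes it exponential.

Finally, Liu, Xie and Modiano [13] obtain an asymptotic optimality gap from a known stabilizing policy together with a drift assumption on the optimal policy. By Theorem 4.3(b), the known policy gives sublinear regret under (N2), but $\sqrt T$ regret needs a further assumption. Theorem 4.3(a) is in the spirit of the instability results of [5], and it applies to every algorithm.

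### 4.3 Sketch of the Proof

For CORE, there is no reference policy that dominates the learner. We use the optimistic bias itself as a Lyapunov function, after multiplying its increments by $e^{s/(8\tau)}$. This shows that the learner spends at most $27Te^{-s/(8\tau)}$ steps at or above $s$ on average, plus a term polylogarithmic in $T$. Thus about $\tau$ states matter, and the bias increments there are of order $\tau^2$. The resulting regret is $\tau^2\sqrt{\tau AT}$. The same estimate shows that DRAIN is rarely called.

For DRAIN, we follow the number $Z_j$ of crossings of the $j$-th edge as a process in $j$. This device is classical for random walks in random environments and for excited random walks [12, 7]. The index (3) makes $\tau_{L+j}Z_j$ contract by a factor $1-1/(2\tau)$ per site, up to an additive term caused by exploration. Each block of guessing sites then kills the process with probability at least $S_*^{-C}$.

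The first term of the lower bound comes from $\tau$ bandit problems placed in consecutive states. For the second, we show that every learner keeps the crossing numbers large over a long range of states. We build one supermartingale per state, chosen so that their product telescopes along any stretch on which $Z_j$ falls.

## 5 Conclusions

A birth and death queue with bounded drain time can be learned from one trajectory, without a model or a known stabilizing policy. The optimal regret has order $\tau^{5/2}\sqrt{AT}$, after a transient whose dependence on the state space saturates at $\exp(\Theta(\tau\log^2A))$. We have determined this transient only up to a power. Its exact exponent, and the cases of batch arrivals and nonlinear holding costs, remain open.

---

Appendix A proves the upper bound and its corollary. Appendix B proves the lower bound, and Appendix C treats networks.

## A Proof of Theorem 4.1(a)

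We write $\Gamma$ for any deterministic quantity bounded by $(A\tau\log T)^C$.

In Sections A.1–A.3, time counts only the steps of CORE, so an up move from $L$ appears as a self-loop. This is legitimate because DRAIN terminates almost surely (Proposition A.6). In these sections the initial state may be any $s\le L$. There are at most $\Gamma$ episodes in $T$ steps.

### A.1 Optimism

Let $e_n(s,a):=|\hat w-w|/\tau+|\hat p-p|+|\hat q-q|$, computed from the first $n$ outcomes. For $u\in\mathcal U$ and $n=n(s,a)$,
$$\big|\tilde{\mathcal B}_ku(s,a)+\Lambda_s\beta_n-\mathcal Bu(s,a)\big|\le\Lambda_se_n(s,a).\tag{4}$$
Note that $e_0\le\beta_0$. For $n\ge1$, each of the three terms of $e_n$ exceeds $x$ with probability at most $2e^{-2nx^2}$, by Hoeffding's inequality. Integrating this tail gives
$$\|e_n\|_4\le C\beta_n,\qquad\|(e_n-\beta_n)^+\|_2\le\frac3{\sqrt n\,(2+\nu/n)}.$$

Let $\zeta(s,a):=\Lambda_s\sup_n(e_n(s,a)-\beta_n)^+$, where $n$ ranges over the powers of two, and let $\zeta(s,a):=0$ for $s>L$. Let $\zeta^\circ:=\max_s\zeta(s,\pi^\circ(s))$. Summing over the powers of two,
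$$\|\zeta(s,a)\|_2\le C\Lambda_s/\sqrt\nu,\qquad T\,\mathbb E(\zeta^\circ)^2\le\Gamma.\tag{5}$$
By (4), $\tilde{\mathcal B}_ku\le\mathcal Bu+\zeta$ for all $u\in\mathcal U$.

**Lemma A.1.** For all $k$, we have $\rho_k\le2\tau+\zeta^\circ$. Moreover, there is a random variable $Y\ge0$ such that $\rho_k\le\rho^*+Y$ for all $k$, and $T\,\mathbb EY\le C\tau^{5/2}\sqrt{AT}+\Gamma$.

*Proof.* The first claim follows from Lemma 3.2, by inserting in (2) the function $u^0$ set to zero above $L$.

Suppose that $\zeta^\circ\le\tau$ and $0\le g<\rho_k$. Then $g<3\tau\le L$. Set $u=0$ outside $\{1,\dots,L\}$. For $s=L,\dots,1$ in turn, let $u(s)$ be the least nonnegative value for which $\min_a\tilde{\mathcal B}_ku(s,a)\le g$.

By induction, this value exists and is at most $u^{3\tau}(s)$. Indeed, if $u(s+1)\le u^{3\tau}(s+1)$, then by Lemma 3.2 the value $u^{3\tau}(s)$ gives $\tilde{\mathcal B}_ku(s,\pi^\circ(s))\le-\tau+\zeta^\circ\le g$. Hence $u\in\mathcal U$. Since $g<\rho_k$, it follows that
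$$\min_a\tilde{\mathcal B}_ku(0,a)>g.\tag{6}$$

Next, $u(s)>0$ for $1\le s\le g$. Suppose instead that $u(s)=0$. A free action $a$ at $s-1$ has $\hat w=0$, so $\tilde{\mathcal B}_ku(s-1,a)\le s-1\le g$ whatever the value $u(s-1)\ge0$. Thus $u(s-1)=0$. Repeating this down to state $0$ contradicts (6).

We conclude that
$$\mathcal Bu(s,a)\ge g-\zeta(s,a)\quad\text{for all }s\in\mathbb N\text{ and all }a.\tag{7}$$
At $s=0$ this follows from (6). Where $u(s)>0$, it follows from the minimality of $u(s)$. At every other state, $\mathcal Bu(s,a)\ge s>g$.

Fix, independently of the data, a policy and a time $n$ whose mean occupation measure $\mu$ over $n$ steps satisfies
$$\textstyle\sum\mu c+L\Lambda_L/n\le\rho^*+1/T.$$
The function $h(s)=\sum_{j\le s}u(j)$ takes values in $[0,L\Lambda_L]$. Averaging (7) against $\mu$ therefore gives $g\le\rho^*+1/T+\sum\mu\zeta$. The same bound then holds for $\rho_k$.

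If instead $\zeta^\circ>\tau$, then $\rho_k\le3\zeta^\circ\le(\zeta^\circ)^2$. So we may take $Y:=1/T+\sum\mu\zeta+(\zeta^\circ)^2$. Finally, $\sum\mu\Lambda_s\le\tau(\rho^*+1+4\tau)\le C\tau^2$, and (5) bounds $\mathbb EY$. ∎

### A.2 Number of visits to high states

Let $d_t:=\beta_n+e_n(s_t,a_t)$, where $n=n(s_t,a_t)$ at time $t$. By (2) and (4), during episode $k$,
$$\mathcal Bu_k(s_t,a_t)\le\rho_k+\Lambda_{s_t}d_t.\tag{8}$$
A pair uses each value of $n$ for at most $\max\{1,n\}$ plays. Hence $\mathbb E\sum_{t<T}d_t^2\le\Gamma$.

**Lemma A.2.** For $0\le m\le L$,
$$\mathbb E\,\#\{t<T:s_t\ge m\}\le27\,Te^{-m/(8\tau)}+\Gamma.$$

*Proof.* Let $\phi(s):=e^{\min\{s,m\}/(8\tau)}$ and $F_k(s):=\sum_{j\le s}\phi(j)u_k(j)$. We have $\phi(s+1)\le(1+\frac1{4\tau})\phi(s)$. By (8), the drift of $F_k$ at $s_t=s$ is therefore at most
$$\phi(s)\Big[\rho_k-s+\Lambda_s\Big(d_t+\frac1{4\tau}\Big)\Big].$$
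Now use $d_t\le\tau d_t^2+\frac1{4\tau}$, $\ \Lambda_s/(2\tau)=s/2+2\tau$ and $\rho_k\le3\tau+(\zeta^\circ)^2$. The drift is at most
$$\phi(s)(5\tau-s/2)+\phi(m)\big[(\zeta^\circ)^2+\tau\Lambda_Ld_t^2\big].$$
Since $\phi(s)(6\tau-s/2)\le6\tau e^{3/2}\le27\tau$, the first term is at most $27\tau-\tau\phi(s)$.

The increments of $F_k$ telescope within an episode, and $0\le F_k\le\phi(m)L\Lambda_L$. So the expected sum of all drifts is at least $-\phi(m)\Gamma$. Together with (5), this gives $\mathbb E\sum_{t<T}\phi(s_t)\le27T+\phi(m)\Gamma$. Divide by $\phi(m)$. ∎

### A.3 Regret of CORE

**Proposition A.3.** For every $T'\le T$,
$$\mathbb E\sum_{t<T'}\big(c(s_t,a_t)-\rho^*\big)\le C\tau^{5/2}\sqrt{AT}+\Gamma.$$
These steps trigger at most $\Gamma$ calls to DRAIN on average.

*Proof.* The second claim is Lemma A.2 with $m=L$. For the first, sum (8) and telescope the drifts within episodes. The left side is then at most
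$$T\,\mathbb EY+\Gamma+\mathbb E\sum_{t<T}\Lambda_{s_t}d_t.$$

It remains to bound the last term. Let $G(x):=\sqrt{x\log(2+\nu/x)}$, which is increasing and concave. Consider a pair that is played $N$ times, and let $\bar N:=\mathbb EN$. By the Hölder and Markov inequalities, its contribution to $\mathbb E\sum_td_t$ is at most
$$6+\sum_{n=1,2,4,\dots}n\,\|\beta_n+e_n\|_4\,\mathbb P(N>n)^{3/4}\le6+C\sum_nG(n)\min\{1,\bar N/n\}^{3/4}\le6+CG(\bar N).$$
The last step uses $G(n)\le G(\bar N)(n/\bar N)^{1/2}$ for $n\ge\bar N$, and $G(n)\le CG(\bar N)(n/\bar N)^{1/4}$ for $n\le\bar N$.

Group the states into intervals $[i\tau,(i+1)\tau)$, for $0\le i\le L/\tau$. Interval $i$ contains at most $A\tau$ pairs and has $\Lambda_s\le(i+5)\tau^2$. By Lemma A.2, its mean number of visits is at most $x_i:=27Te^{-i/8}+\Gamma$. By concavity, the sum of $G(\bar N)$ over its pairs is at most
$$A\tau\,G\Big(\frac{x_i}{A\tau}\Big)=\sqrt{A\tau x_i\log(2+T/x_i)}\le C\sqrt{A\tau x_i(i+1)}.$$
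Multiplying by $(i+5)\tau^2$ and summing over $i$ gives $C\tau^{5/2}\sqrt{AT}+\Gamma$. ∎

### A.4 One site of DRAIN

In Sections A.4 and A.5, the base level $L$ is arbitrary, and we write $\tau_j$ for $\tau_{L+j}$. Each site uses only its own outcomes and its own guess. Its infinite sequence of moves can thus be generated in advance, independently of the other sites.

**Lemma A.4.** For each site $j$ there is a variable $R_j\ge1$, depending only on the randomness of that site, with $\|R_j\|_4\le1+\frac1{4\tau}$ and the following property. For every $n$, if the first $n$ visits produce $n^+$ up moves and $n^-$ down moves, then
$$\tau_{j+1}(n^++n/\tau)\le R_j(\tau_jn^-+y_j).\tag{9}$$
Here $y_j=36A\tau^2$ at ordinary sites and $y_j=1250A\tau^4$ at guessing sites.

*Proof.* Let $p,q$ be the probabilities of the action $a^\circ$ prescribed by $\pi^\circ$, and let $b_0:=\tau_j/\tau_{j+1}$. By (1), $p+1/\tau\le qb_0$. Let $R_j$ be the least $R\ge1$ such that the index (3) of $a^\circ$ is at most $Rb_0$ after any number of its plays.

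Fix $r>1$, and put $b:=rb_0$, $y:=\frac12\log r$ and $\lambda:=y/(1+b)$. For one play of $a^\circ$, let $X:=\mathbf 1_{\rm up}+1/\tau-b\mathbf 1_{\rm down}$. Since $\lambda\le y$ and $\lambda b\le y$,
$$\log\mathbb Ee^{\lambda X}\le\frac\lambda\tau+p(e^\lambda-1)-q(1-e^{-\lambda b})\le\lambda\big[(p+1/\tau)e^y-qbe^{-y}\big]\le0.$$
The index exceeds $b$ exactly when the partial sum of the variables $X$ exceeds $16\tau(1+b)$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(R_j>r)\le r^{-8\tau}$. Hence $\mathbb ER_j^4\le\frac{8\tau}{8\tau-4}\le1+1/\tau$, which implies the bound on $\|R_j\|_4$.

An action is selected by (3) only when its index is at most $R_jb_0$. So at all times and for all $a$,
$$n_a^++n_a/\tau\le R_jb_0n_a^-+16\tau(1+R_jb_0)+2.$$
Sum over $a$ and multiply by $\tau_{j+1}$ to obtain (9) at an ordinary site. At a guessing site, the first $600A\tau^3$ visits add at most $1200A\tau^4$ to the left side. ∎

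### A.5 The process of crossings

Set $Z_1:=1$. Given $Z_j$, let $N_j$ be the number of entries in the sequence of site $j$ up to and including its $Z_j$-th down move. It is finite by (9). Let $Z_{j+1}$ be the number of up moves among these entries. Both are zero if $Z_j=0$.

Before DRAIN ends, a step is taken from site $j$ only when the number of down moves from $j$ is smaller than the number of entrances to $j$ from below. By induction on $j$, there are at most $Z_j$ such entrances and at most $N_j$ steps from $j$. So the duration $\mathcal T$ of DRAIN satisfies $\mathcal T\le\sum_jN_j$.

Put $W_j:=\tau_jZ_j$. Since $N_j\ge Z_{j+1}$, inequality (9) gives
$$W_{j+1}\le\frac{R_j}{1+1/\tau}(W_j+y_j),\qquad N_j\le\tau R_j(W_j+y_j).\tag{10}$$
The variable $R_j$ is independent of the lower sites, which determine $W_j$. Also, $\|R_j\|_4/(1+1/\tau)\le1-\frac1{2\tau}$. With $\bar w:=2500A\tau^5$, we obtain
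$$\|W_j\|_4\le\bar w,\qquad\|N_j\|_4\le C\tau\bar w.\tag{11}$$

Let $X_i$ be the value of $W$ at the first site of block $i$, and let $\mathcal F_i$ be generated by the earlier blocks. By (10),
$$\mathbb E[X_{i+1}\mid\mathcal F_i]\le X_i/2+\bar w.\tag{12}$$

**Lemma A.5.** If $X_i\le8\bar w$, then $\mathbb P(X_{i+1}=0\mid\mathcal F_i)\ge\alpha:=\frac14A^{-\ell}e^{-300\tau}$.

*Proof.* Let $j$ be the first guessing site of the block. By (10),
$$\mathbb E[W_j\mid\mathcal F_i]\le8\bar we^{-6\tau}+72A\tau^3\le75A\tau^3.$$
So $W_j\le150A\tau^3$ with probability at least $1/2$. Independently, all $\ell$ guesses agree with $\pi^\circ$ with probability $A^{-\ell}$. Condition on the sites below $j$ and on the guesses, and assume both events.

Run $Z_j$ successive independent excursions of $\pi^\circ$ from $j$ to $j-1$. At each guessing site of the block, use the site's own sequence for the first $600A\tau^3$ moves. Suppose that no excursion reaches $j+\ell$ and that their total duration is at most $600A\tau^3$. The last move from each visited site is a down move, so these excursions use exactly the entries that define $Z_{j+1},Z_{j+2},\dots$. Hence $Z_{j+\ell}=0$.

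Let $\chi$ be the probability that one excursion reaches $j+\ell$. Let $r_m$ be the product of the ratios $p/q$ of $\pi^\circ$ over the sites $j,\dots,j+m-1$, with $r_0=1$. If $r_\ell=0$, then $\chi=0$. Otherwise the gambler's ruin formula gives $\chi=1/\sum_{m=0}^\ell r_m^{-1}$. By (1),
$$r_{m+1}\tau_{j+m+1}\le r_m\tau_{j+m}-r_m\le(1-1/\tau)\,r_m\tau_{j+m}.$$
With $m_0:=\lceil\tau\log A\rceil$, these two inequalities give $\sum_{m\ge m_0}r_m\le r_{m_0}\tau_{j+m_0}\le\tau_j/A$. The Cauchy–Schwarz inequality over $m_0\le m\le\ell$ then yields
$$\chi\le\frac{\tau_j}{A\tau^2}\le\frac12.$$

Thus no excursion reaches $j+\ell$ with probability at least $e^{-2\chi Z_j}\ge e^{-300\tau}$. Given this event, the total duration has mean at most $Z_j\tau_j/(1-\chi)\le300A\tau^3$. Markov's inequality completes the proof. ∎

**Proposition A.6.** $\|\mathcal T\|_3\le(A\tau\min\{S,S_*\})^C$.

*Proof.* Let $\Phi(x):=\mathbf 1_{x>0}+\alpha x/(2\bar w)$. By (12) and Lemma A.5,
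$$\mathbb E[\Phi(X_{i+1})\mid\mathcal F_i]\le\begin{cases}1-\alpha/2+\alpha X_i/(4\bar w)&\text{if }0<X_i\le8\bar w,\\ 1+\alpha/2+\alpha X_i/(4\bar w)&\text{if }X_i>8\bar w.\end{cases}$$
In both cases this is at most $(1-\alpha/4)\Phi(X_i)$, and zero is absorbing. Numbering the blocks from $0$, we get $\mathbb P(X_i>0)\le2(1-\alpha/4)^i$. Moreover, $Z_j=0$ for $j>S$. By Hölder's inequality and (11),
$$\|\mathcal T\|_3\le\sum_j\|N_j\|_4\,\mathbb P(Z_j>0)^{1/12}\le(A\tau)^C\min\{S,1/\alpha\}.$$
Finally, $1/\alpha\le S_*^C$. ∎

### A.6 Conclusion of the proof

Costs are nonnegative. So the cost of the first $T$ real steps is at most that of the first $T$ steps of CORE together with the calls that they trigger. One call costs at most $\mathcal T(L+\mathcal T+\tau)$, and it starts afresh. Propositions A.3 and A.6 bound the regret by
$$C\tau^{5/2}\sqrt{AT}+K\log^CT,\qquad K:=(A\tau\min\{S,S_*\})^C.$$
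Since $K\log^CT\le K^2+\log^{2C}T$ and $\log^{2C}T=O(\sqrt T)$, the claimed bound follows.

If $\pi^\circ$ replaces DRAIN, then one call has mean cost at most $u^{2\tau}(L+1)\le\Gamma$, by Lemma 3.2. The same argument applies with $K=(A\tau)^C$. ∎

### A.7 Proof of Corollary 4.2

The classes $\mathcal M(S,A,\tau)$ increase with $\tau$. By Proposition A.6, there is an integer $B=B(A)\ge2$ such that DRAIN with any parameter $i\ge\tau$ has $\|\mathcal T\|_3\le B^i$, from any base level.

We first remove $\tau$ from DRAIN. Put $m_3:=1$ and $m_i:=(1+B^{4i})m_{i-1}$. A call now runs through stages $i=4,5,\dots$ until it reaches $L$. Stage $i$ lasts at most $m_i-m_{i-1}$ steps. It descends one level at a time, using for each level a fresh copy of DRAIN with parameter $i$.

Stage $i$ starts at most $m_{i-1}$ levels above $L$. For $i\ge\tau$, the Minkowski and Markov inequalities show that it fails with conditional probability at most $B^{-9i}$. So the second moment of the duration of a call is at most
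$$\sum_im_i^2\prod_{\tau\le j<i}B^{-9j}.$$
This series converges by the ratio test, and its sum does not depend on $L$.

Next, restart CORE in epochs $r=1,2,\dots$ of $2^r$ of its own steps. Epoch $r$ uses the horizon $2^r$ and the parameter $\max\{4,\lfloor\min\{r,\omega(2^{r-1})^{2/5}\}\rfloor\}$. The thresholds $L$ increase with $r$, so each epoch starts at or below its threshold.

The finitely many epochs whose parameter is below $\tau$ have bounded mean cost. By Proposition A.3, every other epoch started within the first $T$ steps of CORE contributes regret $O(\omega(T)2^{r/2}+r^C)$, calls included. Summing over $r$ proves the corollary. ∎

## B Proof of Theorem 4.1(b)

### B.1 The hard instances

Let $\varepsilon:=1/\tau$ and $p_0:=(1-\varepsilon)/2$. There are no control costs. From $s$, the next state is the projection of $s+\xi$ on the state space, where $\xi\in\{-1,1\}$. We have $\xi=1$ with probability $p_0$ under a *good* action, and with probability $p_0+\delta$ under a *bad* action. If each state has a good action, then the MDP is in $\mathcal M(S,A,\tau)$.

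Let $V_m(s)$ be the mean cost of $m$ steps from $s$ under good actions. Let $\partial V_m(s):=V_m(s^+)-V_m(s^-)$, where $s^\pm$ is the projection of $s\pm1$.

**Lemma B.1.** For every learner,
$$\mathrm{Reg}\ge\delta\,\mathbb E\sum_{t<T}\mathbf 1\{a_t\text{ is bad}\}\,\partial V_{T-t-1}(s_t)-C\tau^3.$$
Moreover, $\partial V_m\ge1$ for $m\ge1$, and $\partial V_m(s)\ge\kappa\tau^2$ for $m\ge\tau^2$ and $\tau\le s<2\tau$.

*Proof.* Telescoping $V_{T-t}(s_t)$ shows that the first term on the right equals $\mathbb E\sum_{t<T}s_t-V_T(0)$.

Copies of the good chain driven by the same $\xi$ stay ordered. This gives $\partial V_m\ge1$. Now couple the copy started at $0$ with a stationary copy, whose mean is at least $\rho^*$ and whose second moment is at most $C\tau^2$. They have merged by the time the stationary copy reaches $0$. By Lemma 3.2 with $b=2\tau$, its mean cost until then is at most $C\tau^3$. Hence $V_T(0)\ge T\rho^*-C\tau^3$.

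Finally, by Kolmogorov's inequality, with probability at least $1/2$ the partial sums of $\xi$ stay within distance $\tau-1$ of zero for $\lfloor\tau^2/64\rfloor$ steps. During these steps, copies started at $s-1$ and $s+1$ stay at distance $2$. ∎

### B.2 The square-root term

Each state in $[\tau,2\tau)$ receives one good action, chosen uniformly and independently. In the other states all actions are good. Let $n:=\lceil T/\tau\rceil$ and $\delta:=\kappa_0\sqrt{A/n}$, for a small universal $\kappa_0$. Since $T\ge CA\tau^3$, we have $\delta\le\varepsilon/4$.

Fix $s\in[\tau,2\tau)$ and the good actions of the other states. Let $\mathbb P_a$ be the law when $a$ is good at $s$, and let $\mathbb Q$ be the law when all actions are bad at $s$. Stop at time $\lfloor T/2\rfloor$ or just after the $n$-th play at $s$, whichever comes first, and call this time $\sigma$. Let $N$ count the plays at $s$ before $\sigma$, and let $N_a$ count those of action $a$.

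We claim that $\mathbb E_{\mathbb Q}N\ge\kappa_1n$, with $\kappa_1$ universal and independent of $\kappa_0$. Define $f(x):=2\tau(x-s)$ for $x\ge s$. For $x<s$, let $f(x)$ be the mean time to reach $s$ under good actions. Then
$$0\le f(x)-f(x+1)=\frac1{p_0}\sum_{j=0}^x\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^j\le C\tau\qquad(x<s).$$
Under any action, the drift of $f$ is at most $-1$ outside $s$, and at most $C\tau$ at $s$. Therefore $\mathbb E_{\mathbb Q}\sigma\le C\tau^2+C\tau\,\mathbb E_{\mathbb Q}N$. Either $\mathbb Q(N=n)\ge1/2$ or $\mathbb E_{\mathbb Q}\sigma\ge\lfloor T/2\rfloor/2$, and both cases give the claim.

We finish with the usual change of measure, as in [11]. Up to time $\sigma$, we have $\mathrm{KL}(\mathbb Q\|\mathbb P_a)\le C\delta^2\mathbb E_{\mathbb Q}N_a$. By the Pinsker and Jensen inequalities, for $\kappa_0$ small enough,
$$\frac1A\sum_a\mathbb E_a[N-N_a]\ge\frac{\kappa_1n}2-n\sqrt{\frac{C\delta^2n}A}\ge\frac{\kappa_1n}4.$$
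Sum over the $\tau$ states and apply Lemma B.1. The average regret is at least
$$\kappa\,\tau n\cdot\delta\cdot\tau^2-C\tau^3\ge\kappa\,\tau^{5/2}\sqrt{AT}.\tag{13}$$

### B.3 A game at one state

Consider one state in isolation, whose good action is drawn from a prior. A player chooses actions, observes the variables $\xi$, and stops when it wishes. Let $n^+$ and $n^-$ be the numbers of up and down moves at that time. Given integers $1\le z_0<z_1$ and a nondecreasing function $\Psi$, the payoff is
$$\varphi:=e^{\Psi(n^-)-\Psi(n^+)}\,\mathbf 1\{z_0\le n^-\le z_1,\ n^+\le z_1\}.$$
It vanishes unless the number of plays lies in $[z_0,2z_1]$. We let the player continue arbitrarily after stopping, so that $2z_1$ plays are always made.

**Lemma B.2.** Suppose that $A$ or $\tau$ exceeds a universal constant. Then one can choose $\delta$, the prior, $\Psi$ and $z_0<z_1\le4\sqrt A\,\tau^2$ so that
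$$\Psi(z_1)-\Psi(z_0)\ge\kappa\tau\log^2A$$
and $\mathbb E\varphi\le1$ for every player.

*Proof.* *Case 1: $A\ge A_0$, for a large universal $A_0$.* Take the uniform prior and
$$\delta:=\varepsilon,\quad z_0:=\lceil A^{1/4}\tau^2\rceil,\quad z_1:=\lceil A^{1/4}\rceil z_0,\quad\theta:=\frac{\tau\log A}{48},\quad\Psi(z):=\theta\log\max\{z,1\}.$$
Then $\Psi(z_1)-\Psi(z_0)\ge\tau\log^2A/192$. Define
$$X:=\max_{z_0\le m\le2z_1}\Big(-\frac{\xi_1+\dots+\xi_m}m\Big).$$
Each $\xi_i$ has conditional mean at least $-\varepsilon$. Hoeffding's lemma and the maximal inequality give
$$\mathbb P(X\ge\varepsilon+x)\le e^{-z_0x^2/2}\qquad(x>0).$$
If all actions were bad, the same argument would bound the probability of $\{X\ge-\varepsilon/2\}$ by $e^{-z_0\varepsilon^2/8}$. By convexity, the divergence from that law to the true mixture is at most $3\varepsilon^2\cdot2z_1/A\le24A^{-1/2}$. Pinsker's inequality then gives
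$$\mathbb P(X\ge-\varepsilon/2)\le e^{-A^{1/4}/8}+4A^{-1/4}.$$

If $X\le1/2$, then $\varphi\le(\frac{1+X}{1-X})^\theta$. This is at most $A^{-1/48}$ when $X<-\varepsilon/2$, and at most $e^{3\theta X^+}$ in any case. If $X>1/2$, then $\varphi\le z_1^\theta$. Splitting according to the value of $X$,
$$\mathbb E\varphi\le A^{-1/48}+A^{1/8}\big(e^{-A^{1/4}/8}+4A^{-1/4}\big)+\sum_{k\ge1}A^{(k+2)/16}e^{-A^{1/4}k^2/2}+z_1^\theta e^{-z_0/32}.$$
The right side tends to zero as $A\to\infty$, uniformly in $\tau\ge4$.

*Case 2: $A<A_0$ and $\tau$ large.* Let the good action be $1$ or $2$, with equal probabilities. For a small universal $\eta$, take
$$\delta:=6\varepsilon,\quad z_0:=\lceil\eta\tau^2\rceil\le2\eta\tau^2,\quad z_1:=2z_0,\quad\Psi(z):=\varepsilon z.$$
Then $\Psi(z_1)-\Psi(z_0)\ge\eta\tau$, which suffices because $A<A_0$.

The posterior probability of action $1$ is a martingale with increments at most $C\varepsilon$. By Azuma's inequality, it leaves $[1/4,3/4]$ within $2z_1$ plays with probability at most $2e^{-\kappa/\eta}$. Until it leaves, $\xi$ has conditional mean at least $-\varepsilon+\delta/2=2\varepsilon$. So $e^{-\varepsilon\xi}$ has conditional mean at most $e^{-\varepsilon^2}$. By optional stopping, the event of not leaving contributes at most $e^{-\varepsilon^2z_0}\le e^{-\eta}$ to $\mathbb E\varphi$.

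At all times, $e^{-2\varepsilon\xi}$ has conditional mean at most $e^{4\varepsilon^2}$, so $\mathbb E\varphi^2\le e^{32\eta}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\varphi\le e^{-\eta}+\sqrt2\,e^{16\eta-\kappa/(2\eta)},$$
which is at most $1$ for small $\eta$. ∎

### B.4 The transient term

If $A$ and $\tau$ are both bounded by universal constants, then so is $S_*$, and (13) proves the theorem. Otherwise, draw the good actions of all states independently from the prior of Lemma B.2. Let $\sigma$ be the time at which the $z_1$-th move from $1$ to $0$ is completed. For $1\le J<S$, let $\sigma_J$ be the hitting time of $J$, which is almost surely finite.

**Lemma B.3.** For every learner, $\mathbb P(\sigma<\sigma_J)\le J^2S_*^{-\kappa}$.

*Proof.* For a finite record of plays and outcomes at one state, let $v$ be the largest conditional mean of $\varphi$ that a player can achieve from that record. The function $v$ is bounded and satisfies $v\ge\varphi$. It is at most $1$ at the empty record. One more play of any action does not increase it in conditional mean.

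Fix $1\le i<j\le J$. Freeze the records of all states at time $\sigma\wedge\sigma_J$, and freeze that of state $i$ at its $z_1$-th down move if this comes earlier. The posterior is a product over states, and each step changes only one record. Hence the product of $v$ over the records of $i,\dots,j-1$ is a bounded supermartingale. Writing $\varphi_s$ for the payoff of the frozen record at $s$, we obtain
$$\mathbb E\prod_{s=i}^{j-1}\varphi_s\le1.\tag{14}$$

Suppose that $\sigma<\sigma_J$. Let $Z_s$ be the number of moves from $s$ to $s-1$ by time $\sigma$, which equals the number of moves from $s-1$ to $s$. Then $Z_1=z_1$ and $Z_J=0$. Let $j$ be the first index with $Z_j<z_0$, and let $i$ be the last index before $j$ with $Z_i\ge z_1$.

For $i<s<j$, we have $\varphi_s=e^{\Psi(Z_s)-\Psi(Z_{s+1})}$. Also, $\varphi_i\ge e^{\Psi(z_1)-\Psi(Z_{i+1})}$. The product telescopes and is at least $e^{\Psi(z_1)-\Psi(z_0)}\ge S_*^\kappa$. Apply Markov's inequality to (14) and take a union bound over $(i,j)$. ∎

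Choose $J:=\min\{S-1,\lfloor S_*^{\kappa/2}/2\rfloor\}$. If $J=0$, then (13) suffices. Otherwise $\mathbb P(\sigma_J<\sigma)\ge1/2$.

Let $\sigma':=\min\{T-1,\sigma,\sigma_J\}$, and let $N_{\rm bad}$ count the bad plays before $\sigma'$. The drift of $s_t$ is at most $-\varepsilon+2\delta\mathbf 1\{a_t\text{ is bad}\}+\mathbf 1\{s_t=0\}$. The mean time spent at $0$ before $\sigma$ is at most $z_1/p_0\le3z_1$. Therefore
$$2\delta\,\mathbb EN_{\rm bad}\ge\mathbb E[s_{\sigma'}+\varepsilon\sigma']-3z_1\ge\tfrac12\min\{J,(T-1)/\tau\}-3z_1.$$
By Lemma B.1, the minimax regret is at least
$$\tfrac14\min\{J,(T-1)/\tau\}-C\sqrt A\,\tau^3.$$
The bound (13) is at least $\kappa A\tau^4$. A fixed convex combination of the two bounds thus absorbs the negative term and proves Theorem 4.1(b). ∎

## C Proof of Theorem 4.3

In this appendix, implied constants may depend on $d$, $A$ and $\tau$.

### C.1 Two queues without a known stabilizing policy

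Define the transitions on $\mathbb N^2$ as follows.

- From $(0,0)$, go to $(0,1)$. From $(x,0)$ with $x\ge1$, go to $(x-1,0)$.
- If $y\ge1$ and $x$ is odd, go to $(x+1,y)$ or $(x,y+1)$, with probability $1/2$ each.
- If $y\ge1$ and $x$ is even, one good action leads to $(x,y-1)$, and the other two lead to $(x+1,y)$.

Under good actions, every step lowers the level, except at the origin and in the second case. The process leaves an odd column after $2$ steps on average. So the mean time to lose one level is at most $2+3=5$. Also, $\rho^*\le1/2$.

Draw the good actions independently and uniformly. Until the trajectory returns to the axis $y=0$, it visits no state twice. Each decision is therefore wrong with probability $2/3$, independently of the past and whatever the learner. From one decision to the next, $y$ performs a random walk with mean increment $-\frac13+\frac23\cdot1=\frac13$. With positive probability it never reaches $0$, and then $x$ grows linearly by the law of large numbers. Hence $\mathbb E|s_t|\ge\kappa t$ for large $t$, and the regret is $\Omega(T^2)$. ∎

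### C.2 Upper bound with a known stabilizing policy

Let $L:=\lceil T^{1/(4d+8)}\rceil$ and $H:=\tau(L+1+\tau)^2$. On reaching level $L+1$, the learner returns to $0$ with the given policy. By (N1), it suffices to bound the cost in the finite MDP on the levels $0,\dots,L$ in which an exit leads to $0$ at a charge $H$.

*Truncation error.* Let $\pi^*$ attain the minimum in (N2). That equation at $x=0$ gives $\rho^*=O(1)$. Put $k_0:=\lceil2\rho^*\rceil+\tau$, and start $\pi^*$ from any state of level $k_0+1$. For $k>k_0$, let $E_k$ be the event that level $k$ is reached before level $k_0$, and let $x_k$ be the state at which this happens. Put $P_k:=\mathbb P(E_k)$ and $h_k:=\mathbb E[h(x_k);E_k]$.

Above level $k_0$, the drift of $h$ is at most $-|x|/2$. Moreover, $h\ge0$ and $h_k\le4\tau k^2P_k$. By optional stopping,
$$h_{k+1}\le h_k-\frac{kP_k}2\le\Big(1-\frac1{8\tau k}\Big)h_k.$$
Hence $h_k=O(k^{-1/(8\tau)})$. Summing the first inequality over $L/2\le k\le L$ gives $L^2P_{L+1}=O(L^{-1/(8\tau)})$.

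Let $\psi(x)$ be the probability that $\pi^*$, started at $x$, reaches level $L+1$ before any level at most $k_0$. Put $\tilde h:=h+2H\psi$, which lies in $[0,3H]$ on the levels up to $L+1$. At level $L+1$, we have $\tilde h\ge2H\ge H+\tilde h(0)$. The function $\psi$ is harmonic strictly between the levels $k_0$ and $L+1$. So in the finite MDP, the cost of $\pi^*$ plus the drift of $\tilde h$ is everywhere at most $\rho^*+O(L^{-1/(8\tau)})$.

*Learning.* Let $n_L:=(L+1)^d$, and count an exit as one more outcome. By Hoeffding's inequality and a union bound over sets of outcomes, with probability at least $1-1/T$ every empirical transition law based on $1\le n\le T$ samples has $\ell_1$ error $O(\sqrt{n_L\log T/n})$.

Use the episodes and the rule (2), now minimizing over all bias functions with values in $[0,3H]$. Take as bonus $3H$ times this error bound, and a large multiple of $H$ for an unplayed pair. On the event above, inserting $\tilde h$ gives $\rho_k\le\rho^*+O(L^{-1/(8\tau)})$. The bonuses and estimation errors sum to $O(Hn_L\sqrt{T\log T})$. Telescoping over the episodes costs $O(Hn_L\log T)$, and the exceptional event costs $O(H)$ in mean. The regret is thus
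$$O\big(TL^{-1/(8\tau)}+L^{d+2}\sqrt{T\log T}\big)=O\big(T^{1-1/(32(d+2)\tau)}\big).\qquad∎$$

### C.3 Lower bound with a known stabilizing policy

Each level $1\le k\le L$ has a *fast*, a *climbing* and a *slow* state. Define $h$ on them as $k^2/2$, $\tau k^2/4$ and $\tau k^2/2$ respectively, with $h(0)=0$. The transitions are as follows.

- From $0$, go to the climbing state of level $1$ with probability $2/\tau$, and otherwise stay.
- The *safe* action leads from level $k\ge1$ to the slow state of level $k-1$ (state $0$ if $k=1$) with probability $1/\tau$. Otherwise it leads to the slow state of level $k$. This is the given policy, and it satisfies (N1). Every action other than $1$ and $2$ is safe, and in slow states all actions are safe.
- In a fast state, actions $1$ and $2$ lead to the fast state one level below (state $0$ if $k=1$).
- In the climbing state of level $k<L$, actions $1$ and $2$ lead to the fast state of level $k$ with probability $r_k$. Otherwise they lead to the climbing state of level $k+1$.
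- In the climbing state of level $L$, actions $1$ and $2$ are *gambles*. One leads to the fast state of level $L$ with probability $r$, and the other with probability $r-\delta$. Otherwise they lead to the slow state of level $L$.

There are two models, according to which gamble is better. Choose
$$r_k:=\frac{\tau(2k+1)/4+k-1/2}{\tau(k+1)^2/4-k^2/2},\qquad r:=\frac{\tau L^2/4+L-1/2}{(\tau-1)L^2/2}.$$
Then $r_k\in(0,1)$, and $r\in(1/2,2/3)$ for large $L$. Substitution shows that (N2) holds with $\rho^*=1/2$.

Call $|x|+\sum_yP(y|x,a)h(y)-h(x)-\rho^*$ the *gap* of $(x,a)$. Gaps are nonnegative. The safe action has gap $\tau k^2/4$ in the climbing state of level $k$, and the wrong gamble has gap $\delta(\tau-1)L^2/2$. The mean total gap $\bar\Delta$ over $T$ steps is at most $\mathrm{Reg}+\tau L^2/2$.

We have $r_k=b/k+O(k^{-2})$, where $b:=2(\tau+2)/(\tau-2)>2$. Hence
$$\phi_k:=\prod_{j=k}^{L-1}(1-r_j)=\Theta\big((k/L)^b\big).$$
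Let $n$ be a large integer depending only on $\tau$, and let $\delta:=\kappa/\sqrt n$. Let $L$ be the largest integer for which $T\phi_1\ge4\tau n$, so that $L=\Theta(T^{1/b})$. Suppose that a learner has regret at most $L^2$ in both models. Then $\bar\Delta\le\tau L^2$ in both.

Stop at time $T$ or just after the $n$-th gamble, whichever comes first. Call this time $\sigma$, and let $N$ count the gambles before it. The mean cost before $\sigma$ is at most $\mathbb E\sigma/2+\bar\Delta$. So the mean time spent at $0$ is at least $\mathbb E\sigma/2-\bar\Delta$.

Consider the function equal to $\phi_k$ at the climbing state of level $k$, and to zero elsewhere. Its drift is $2\phi_1/\tau$ at state $0$ and $-1$ at a gamble. It is $-\phi_k=-O(k^2/L^2)$ at a safe action in a climbing state, and zero otherwise. Therefore
$$\mathbb EN\ge\frac{2\phi_1}\tau\Big(\frac{\mathbb E\sigma}2-\bar\Delta\Big)-O(\bar\Delta/L^2)-1\ge\frac{\phi_1\mathbb E\sigma}\tau-O(1),$$
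where the $O(1)$ does not depend on $n$. If $\mathbb P(N=n)<1/2$, then $\mathbb E\sigma\ge T/2$, and so $\mathbb EN\ge2n-O(1)$. This is impossible for large $n$. Thus $\mathbb EN\ge n/2$.

By Pinsker's inequality, the two laws up to time $\sigma$ are within $1/4$ in total variation when $\kappa$ is small. The mean numbers of wrong gambles in the two models therefore sum to at least $n/4$. In one model,
$$\bar\Delta\ge\frac n8\cdot\frac{\delta(\tau-1)L^2}2>\tau L^2$$
for large $n$, which is a contradiction. The minimax regret is thus at least $L^2=\Omega(T^{2/b})$, and $2/b=1-4/(\tau+2)\ge1-4/\tau$. ∎
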